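# Isoperimetric Profiles of Convex Bodies in Time Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isoperimetric profile of a shape records, for each $t$, the least perimeter of a subset of volume $t$. DeFord, Lavenant, Schutzman, and Solomon introduced a total variation relaxation of this profile and asked about the complexity of the original problem, in the plane and in higher dimensions. Grid methods take time exponential in the dimension, even for the relaxation. We show that this cost can be avoided for convex bodies. For every fixed $\varepsilon>0$, a randomized algorithm with a membership oracle approximates both profiles within a factor $1+\varepsilon$, at any prescribed volume, in time polynomial in the dimension and the input length. The degree of the polynomial depends on $\varepsilon$. The Cheeger constant is a special case. The proof rests on two dimension reductions: one to random sections of bounded dimension, and one that separates boundedly many thin directions from a remainder governed by the heat equation.

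## 1. Introduction and Motivation.

Let $K\subset\mathbb R^n$ be compact. Write $|E|$ for the volume of a set and $\operatorname{Per}(E)$ for its full perimeter in $\mathbb R^n$. The *isoperimetric profile* of $K$ and the *total variation (TV) profile* of [13] are

$$I_K(t)=\min\{\operatorname{Per}(E):E\subseteq K,\ |E|=t\},$$

$$I_K^{\rm TV}(t)=\min\Big\{\mathrm{TV}[f]:0\le f\le\mathbb 1_K,\ \int f=t\Big\}.$$

The second is the lower convex envelope of the first. It is linear for small $t$, with slope the Cheeger constant $h(K)=\min_{E\subseteq K}\operatorname{Per}(E)/|E|$ [13, Propositions 3.5 and 3.6].

Open Problem 2.1 of [13] asks about the complexity of computing $I_K$, first for polygons and then in higher dimensions. We treat convex bodies, with the dimension as part of the input. Volume and surface area can be approximated efficiently in this setting, because they are integrals and can be sampled. A profile is instead the value of a free boundary problem, and its minimizer has no evident short description.

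**Theorem 1.1.** *For every $\varepsilon>0$ there is a randomized algorithm with the following property. Its input is a membership oracle for a convex body $K\subset\mathbb R^n$, rationals $r,R>0$ with $rB\subseteq K\subseteq RB$ for the unit ball $B$, and a rational $t\in(0,|K|]$. With probability at least $3/4$, it returns both $I_K(t)$ and $I_K^{\rm TV}(t)$ within a factor $1+\varepsilon$. Its running time is bounded by a polynomial, depending on $\varepsilon$, in $n$ and the bit lengths of $r,R,t$.*

Time counts oracle calls and real arithmetic operations. Taking $t\le|rB|$ gives the same guarantee for $h(K)$.

Randomness is necessary. By [6], the convex hull of polynomially many points of $B$ has volume radius $O(\sqrt{\log n/n})$, so its Cheeger constant exceeds $h(B)$ by an unbounded factor. A deterministic algorithm cannot distinguish $B$ from the convex hull of its queries in $B$ and the vectors $\pm e_i$.

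### 1.1. Mathematical Overview.

In §3 we show that $I_K(t)/t$ is the maximum of an increasing branch, given by the relaxation, and a decreasing branch, which is a Cheeger problem with an upper bound on volume.

When $t$ is a fixed fraction of $|K|$, we show that the TV profile is approximately determined by random sections whose dimension does not depend on $n$ (§4.1).

For smaller $t$, the relevant sets can be too rare to find by uniform sampling. We prove that $K$ then has only boundedly many directions that are thin at the scale of the problem (§4.2). In all other directions, total variation can be exchanged for Dirichlet energy with a loss of $1+O(\varepsilon)$ (§4.3).

This leaves an eigenvalue problem with a volume constraint, which is nonconvex on the decreasing branch. In §5 we solve it by alternating heat flow with pointwise operations that preserve log-concavity. Only boundedly many steps need to be composed, so each iterate can be evaluated by nested Monte Carlo integration.

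### 1.2. Earlier Work.

In the plane, minimizers are known explicitly for convex sets [28] and for domains without necks [23]. Upper bounds for more general planar shapes are computed in [29]. The methods of [11, 13] extend to higher dimensions, but use a grid.

In variable dimension, the endpoint $t=|K|$ is the surface area, approximated in [16] using the volume algorithm of [15]. Lee [22] gave a polynomial-time quantum algorithm for the first Dirichlet eigenvalue $\mu$ of a polytope with polynomially bounded aspect ratio. Since $\frac2\pi\sqrt\mu\le h\le2\sqrt\mu$ for convex bodies [9, 27], this locates $h$ within a factor of about $\pi$. See [25] for the role of Cheeger sets in high-dimensional geometry. We know of no earlier $(1+\varepsilon)$-approximation of $h(K)$, or of either profile at a general volume, in time polynomial in $n$.

Several steps adapt known ideas. Section 4.1 uses Neeman's smoothing argument [26]. Section 4.3 uses exponential test functions in the manner of Brooks [10], and the pigeonhole argument over scales from strong regularity lemmas [1]. The iterations of §5 are relatives of the nonlinear power method [7], and their analysis uses the identity behind the Donsker–Varadhan formula [14].

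## 2. Background and Preliminaries.

From now on $K$ is a convex body, $n\ge2$, and $\varepsilon$ is smaller than a suitable absolute constant. The letters $c,C$ denote positive absolute constants. Polynomial bounds may depend on $\varepsilon$. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_K$ for the gauge of $K$, $G$ for a standard Gaussian vector, and $\nabla_W$ for the gradient along a subspace $W$. Finally, $K\ominus A=\{x:x+A\subseteq K\}$.

### 2.1. Isoperimetry.

We use two results beyond the basic theory of perimeter.

First, suppose $\partial K$ is $C^{1,1}$. Then $K$ has a unique Cheeger set. Every volume between that of this set and $|K|$ is attained, for some $\lambda$, by a maximizer of $\lambda|E|-\operatorname{Per}(E)$ over $E\subseteq K$ [2, 3]. In particular, $I_K=I_K^{\rm TV}$ on this range.

Second, let $\mu_p$ be the first Dirichlet eigenvalue of the $p$-Laplacian. For bounded connected open sets $\Omega_0,\Omega_1$, each convex or $C^2$, the value of $\mu_p^{-1/p}$ at a Minkowski convex combination is at least the corresponding combination of its values [12, Theorem 1]. We have $\mu_p\ge(h/p)^p$, and $\mu_p\to h$ on Lipschitz domains as $p\to1$ [20]. Therefore

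$$h((1-\theta)\Omega_0+\theta\Omega_1)\le(1-\theta)h(\Omega_0)+\theta h(\Omega_1).\tag{2.1}$$

### 2.2. Log-Concave Functions.

Put $\rho_u=u^2/\|u\|^2$. Let $H(\rho)=-\int\rho\log\rho$ and $D(\rho\,\|\,\rho')=\int\rho\log(\rho/\rho')$.

We say that $u>0$ has *width* $a$ if $u(x)e^{|x|^2/2a}$ is log-concave. In that case $e^{\tau\Delta}u$ has width $a+2\tau$, and $\rho_u$ has covariance at most $(a/2)\mathrm{Id}$ [8]. For such $u$, and for $\|\psi\|=1$,

$$D(\psi^2\,\|\,\rho_u)\le a\int u^2|\nabla(\psi/u)|^2,\tag{2.2}$$

$$H(\rho_u)\le\frac n2\log(\pi ea),\qquad H(\psi^2)\ge\frac n2\log\frac{\pi en}{2\|\nabla\psi\|^2}.\tag{2.3}$$

These are the Bakry–Émery inequality, the Gaussian entropy bound, and the Euclidean logarithmic Sobolev inequality [5].

We also use Hargé's inequality [19]: if $X$ has a log-concave density with respect to standard Gaussian measure, then $\mathbb E\,F(X-\mathbb EX)\le\mathbb E\,F(G)$ for every convex $F$.

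Volumes of convex bodies can be approximated, and log-concave densities on them can be sampled, in polynomial time [15, 24].

## 3. Structure of the Profile.

### 3.1. Stable subsets.

Call a bounded set $\Sigma$ of positive volume a *$\lambda$-set* if it maximizes $\lambda|E|-\operatorname{Per}(E)$ among its own subsets. Comparison with the empty set gives $\operatorname{Per}(\Sigma)\le\lambda|\Sigma|$.

Let $x$ lie in the support of $\mathbb 1_\Sigma$, and put $m(r)=|\Sigma\cap(x+rB)|$. Comparison with $\Sigma\setminus(x+rB)$ gives $n|B|^{1/n}m^{1-1/n}\le2m'+\lambda m$. Thus $\Sigma$ has positive lower density at $x$. By the Lebesgue density theorem, $\Sigma$ agrees almost everywhere with its support. We always use this compact representative.

**Lemma 3.1.** *Let $\Sigma$ be a $\lambda$-set.*

1. *Replacing any set $E$ by $E\cup\Sigma$ does not decrease $\lambda|E|-\operatorname{Per}(E)$.*
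2. *For $\alpha>0$ and nonempty compact $A$, the set $\alpha\Sigma+A$ is a $(\lambda/\alpha)$-set.*
3. *For $r\ge0$, we have $|\Sigma+rB|\le e^{\lambda r}|\Sigma|$.*

*Proof.* Part 1 follows from $\operatorname{Per}(E\cup\Sigma)+\operatorname{Per}(E\cap\Sigma)\le\operatorname{Per}(E)+\operatorname{Per}(\Sigma)$. Together with lower semicontinuity, it shows that bounded countable unions of $\lambda$-sets are $\lambda$-sets. Taking translates indexed by a dense subset of $A$ gives part 2. The coarea formula now gives $|\Sigma+rB|\le|\Sigma|+\lambda\int_0^r|\Sigma+uB|\,du$, which implies part 3. ∎

### 3.2. Two monotone branches.

Define

$$\lambda_+(t)=\frac{I_K^{\rm TV}(t)}t,\qquad\lambda_-(t)=\min\Big\{\frac{\operatorname{Per}(E)}{|E|}:E\subseteq K,\ 0<|E|\le t\Big\}.$$

Both are minima of $\mathrm{TV}[f]$ over probability densities on $K$. The constraint is $f\le1/t$ for $\lambda_+$. By the coarea formula, it is $|\{f>0\}|\le t$ for $\lambda_-$. Hence $\lambda_+$ is nondecreasing, and $\lambda_-$, which is defined for all $t>0$, is nonincreasing.

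**Proposition 3.2.** *For $0<t\le|K|$, we have $I_K(t)=t\max\{\lambda_+(t),\lambda_-(t)\}$.*

*Proof.* The lower bound is immediate. Suppose first that $K$ is smooth. By §2.1 we may assume that $t$ is less than the volume of its Cheeger set. Then $\lambda:=\lambda_-(t)>h(K)$. A minimizer $\Sigma$ for $\lambda_-(t)$ is a $\lambda$-set, and it suffices to show that $|\Sigma|=t$.

Suppose $|\Sigma|<t$. Mollifying $\mathbb 1_\Sigma$ and choosing a component of a regular superlevel set gives a smooth connected open set $\Omega\subseteq\Sigma+\delta B$ with $h(\Omega)\le\lambda$. By (2.1),

$$h((1-\theta)\Omega+\theta K)\le\lambda-\theta(\lambda-h(K)).$$

Choose $\theta$ small, and then $\delta$ much smaller. This Minkowski combination has volume less than $t$, and it fits inside $K$ after a contraction whose ratio tends to $1$ as $\delta\to0$. This contradicts the definition of $\lambda$.

In general, put the origin in the interior of $K$ and choose a smooth convex $K'$ with $(1-\delta)K'\subseteq K\subseteq K'$. Enlarging the body does not increase either branch, so

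$$I_K((1-\delta)^nt)\le I_{K'}(t)\le t\max\{\lambda_+(t),\lambda_-(t)\}.$$

Let $\delta\to0$ and use lower semicontinuity of $I_K$. ∎

### 3.3. Dependence on the volume.

Set $\ell(s)=\lambda_+(e^{-s}|K|)$, a nonincreasing function of $s\ge0$.

**Proposition 3.3.** *For $\eta\in(0,1)$:*

1. *$\lambda_-((1-\eta)^nt)\le\lambda_-(t)/(1-\eta)$;*
2. *$s\ell(s)$ is nondecreasing;*
3. *$I_K^{\rm TV}((1-\eta)|K|)\ge(1-3\sqrt\eta)\operatorname{Per}(K)$.*

*Consequently, $\log\ell$ has a modulus of continuity independent of $K$ and $n$, and $\ell(s)\ge c\,\ell(0)/(1+s)$.*

*Proof.* Part 1 follows by contracting a minimizer.

For part 2, let $q(s)$ be the left derivative of $I_K^{\rm TV}$ at $e^{-s}|K|$. The inequality $q(s)\le\lambda$ holds exactly when the largest maximizer of $\lambda|E|-\operatorname{Per}(E)$ has volume at least $e^{-s}|K|$. By Lemma 3.1, this means that $K$ contains a $\lambda$-set $\Sigma$ of at least that volume.

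In that case $(1-\eta)\Sigma+\eta K$ is a $\lambda/(1-\eta)$-set in $K$. By Brunn–Minkowski its volume is at least $e^{-(1-\eta)s}|K|$. Thus $sq(s)$ is nondecreasing, and hence so is

$$s\ell(s)=\int_0^\infty\frac s{s+u}\,(s+u)q(s+u)\,e^{-u}\,du.$$

For part 3, we may assume $\eta\le1/9$. Fix a direction $e$, and give the projection of $K$ onto $e^\perp$ its uniform probability measure. Let $L$ be the chord length and $\bar L$ its mean. The function $a\mapsto\mathbb P(L\ge a)$ is log-concave. If its value at $a=\sqrt\eta\bar L$ is $e^{-ka}$, integrating its tail gives $\bar L\le a+1/k$. Therefore $\mathbb P(L<a)\le ka\le2\sqrt\eta$.

Let $f$ be a competitor of mass $(1-\eta)|K|$, and let $m$ be its essential supremum on a chord. Then $\mathbb E[(1-m)L]\le\eta\bar L$, so $\mathbb E(1-m)\le3\sqrt\eta$. It follows that $\int|\partial_ef|\ge(1-3\sqrt\eta)\int|\partial_e\mathbb 1_K|$. Average over $e$. ∎

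## 4. Dimension Reduction.

### 4.1. Random sections.

Consider the normalized Legendre transform

$$\mathcal L_K(\lambda)=\frac1{|K|}\max_t\big(\lambda t-I_K^{\rm TV}(t)\big)\in[0,\lambda].$$

For $m\le n$, let $\Gamma$ have columns $g_1/\sqrt m,\dots,g_m/\sqrt m$, where the $g_j$ are independent standard Gaussian vectors. For an independent uniform point $x\in K$, put $K_{x,\Gamma}=\{y\in\mathbb R^m:x+\Gamma y\in K\}$.

**Proposition 4.1.** *For every $\lambda>0$,*

$$\mathcal L_K(\lambda)\le\mathbb E\,\mathcal L_{K_{x,\Gamma}}(\lambda)\le\mathcal L_K(\lambda)+C\lambda m^{-1/4}.$$

*Proof.* For fixed $\Gamma$, optimizing on each section gives

$$\int_K\mathcal L_{K_{x,\Gamma}}(\lambda)\,dx=\max_{0\le f\le\mathbb 1_K}\Big(\lambda\int f-\int|\Gamma^\top\nabla f|\Big).$$

The first inequality follows because $\mathbb E|\Gamma^\top\nu|\le|\nu|$.

For the second, choose maximizers $f(\cdot,\Gamma)$ measurably. By averaging, we may assume that they are invariant under $\Gamma\mapsto\Gamma O$ for $O\in O(m)$. Put $\bar f=\mathbb Ef$ and $p=\mathbb E\int|\Gamma^\top\nabla f|\le\lambda|K|$. Invariance gives

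$$\mathbb E\int|g_1\cdot\nabla f|=c_mp,\qquad c_m=\sqrt{2/\pi}+O(1/m).$$

At each point of $K$, the variables $\mathbb E[f\mid g_j]-\bar f$ are projections of $f-\bar f$ onto mutually orthogonal subspaces. They have equal variances, so each variance is at most $1/(4m)$. Define $N_\sigma(u)=\mathbb E\int|u(x+\sigma G)-u(x)|\,dx$. Conditioning on $g_1$ yields

$$N_\sigma(\bar f)\le\sigma c_mp+|K|/\sqrt m.\tag{4.1}$$

We convert this into a perimeter bound as in [26]. Let $\Phi$ be the normal distribution function. For $A\subseteq K$ of positive volume, put $u(x)=\mathbb P(x+\sigma G/\sqrt2\in A)$ and $z=\Phi^{-1}(u)$. Half-spaces maximize a Gaussian first moment at given measure, so $|\nabla z|\le\sqrt2/\sigma$. Also, $2\int u(1-u)=N_\sigma(\mathbb 1_A)$.

The function $w=\sqrt\pi\,\Phi(1-\Phi)$ is a probability density with $\int_r^\infty w\le2(1-\Phi(r))$. Hence the sets $A_r=\{z>r\}$ satisfy

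$$\int w(r)\operatorname{Per}(A_r)\,dr\le\frac{\sqrt{\pi/2}}\sigma N_\sigma(\mathbb 1_A),$$

$$\int w(r)|A\setminus A_r|\,dr\le N_{\sigma/\sqrt2}(\mathbb 1_A)\le N_\sigma(\mathbb 1_A).$$

Intersecting with the convex set $K$ does not increase perimeter. Use $A_r\cap K$ as a competitor, average over $r$, and integrate over the superlevel sets $A$ of $\bar f$. This gives

$$|K|\mathcal L_K(\lambda)\ge\lambda\int\bar f-\Big(\lambda+\frac{\sqrt{\pi/2}}\sigma\Big)N_\sigma(\bar f).$$

Substitute (4.1) and take $\sigma=m^{-1/4}/\lambda$. ∎

### 4.2. Thin directions.

For a subspace $W$ and $L\ge1$, let $T_{W,L}$ be the linear map that fixes $W^\perp$ and divides vectors in $W$ by $L$. The ellipsoid $L\,T_{W,L}B$ has semiaxes $1$ along $W$ and $L$ elsewhere. The next result finds many translates of a multiple of this ellipsoid inside $K$.

**Proposition 4.2.** *Let $L\ge1$ and $s\ge CL^4$. Suppose that some $E\subseteq K$ satisfies $\operatorname{Per}(E)\le|E|$ and $|E|\ge e^{-s}|K|$. Without knowing $E$, one can compute a subspace $W$ with $\dim W\le CL^2$ such that, with probability at least $1/2$,*

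$$|K\ominus cL\,T_{W,L}B|\ge e^{-2s}|K|.\tag{4.2}$$

*The running time is polynomial in $n,s,R,1/r$ and $e^{L^2}$.*

*Proof.* Let $m=\lfloor s/(2L^2)\rfloor$ and $Q(x)=\mathbb P(x+LG\in K)$. For any $\sigma>0$,

$$\int_E\mathbb P(x+\sigma G\notin E)\,dx\le\frac{\sigma\operatorname{Per}(E)}{\sqrt{2\pi}}.\tag{4.3}$$

Take $\sigma=1$ and apply Jensen's inequality to the spectral measure of $\mathbb 1_E$ for the heat semigroup. This gives $\int_EQ\ge e^{-L^2}|E|$. Consequently $Z:=\int Q^{2m}\ge e^{-2s}|K|$.

With $\gamma$ the standard Gaussian measure, sample $(x,g_1,\dots,g_{2m})$ from the log-concave law

$$Z^{-1}\,dx\prod_j\mathbb 1_K(x+Lg_j)\,d\gamma(g_j).$$

Given $x$, the $g_j$ are independent, and their law $\gamma_x$ is $\gamma$ conditioned on $(K-x)/L$.

*The subspace.* Since $\int Q=|K|$,

$$\mathbb P\big(Q(x)<e^{-6L^2}\big)\le e^{-6L^2(2m-1)}|K|/Z\le e^{-s}.$$

Outside this event, rejection sampling estimates the covariance $\mathsf C$ of $\gamma_x$ within a factor $1.1$ as a quadratic form. Let $W$ be spanned by the eigenvectors of the estimate whose eigenvalues are less than $1/2$. Then

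$$\nu^\top\mathsf C\nu\ge|\nu_{W^\perp}|^2/3\qquad\text{for all }\nu.$$

The eigenvalues $a_i$ of $\mathsf C$ satisfy $\frac12\sum_i(a_i-1-\log a_i)\le D(\gamma_x\|\gamma)\le6L^2$. Hence $\dim W\le CL^2$. If the time bound or the dimension bound is exceeded, the algorithm returns $\{0\}$.

*Translates of a zonotope.* Let $X=\{y:y+Lg_j\in K\text{ for all }j\}$. The marginal density of $(g_j)$ with respect to $\gamma^{\otimes2m}$ is $|X|/Z$. Thus $|X|\ge Z/10$ with probability at least $9/10$. Put

$$\xi_j=\frac{g_{2j}-g_{2j-1}}2,\qquad Y=\frac1m\sum_{j=1}^m[-\xi_j,\xi_j],\qquad\bar g=\frac1{2m}\sum_jg_j.$$

By convexity,

$$X+L\bar g+LY\subseteq K.\tag{4.4}$$

*From the zonotope to an ellipsoid.* By (4.3), at least half of the points $y\in E$ satisfy $\mathbb P(y+G/10\in K)\ge0.9$. For each such $y$, the symmetric body $S_y=(K-y)\cap(y-K)$ has $\gamma(10S_y)\ge0.8$. It follows that $B/10\subseteq S_y$ and $\mathbb E\|G\|_{S_y}\le C$.

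Condition on $x$, and define

$$\delta_y=\sup_{\nu\in S_y^\circ}\Big(\mathbb E|\xi_1\cdot\nu|-\frac1m\sum_j|\xi_j\cdot\nu|\Big),$$

where $S_y^\circ$ is the polar body. Symmetrization and contraction [21, Chapter 4], followed by Hargé's inequality, give

$$\mathbb E\delta_y\le2\,\mathbb E\Big\|\frac1m\sum_j\xi_j\Big\|_{S_y}\le\frac C{\sqrt m}\le\frac1{20L}.$$

By Markov's inequality and Fubini's theorem, with probability at least $9/10$ we have $\delta_y\le1/L$ on a set $E'$ of volume at least $|E|/4$.

Log-concavity gives $\mathbb E|\xi_1\cdot\nu|\ge c\sqrt{\nu^\top\mathsf C\nu}$. Comparing support functions, we obtain $cL(B\cap W^\perp)\subseteq LY+S_y$ for every $y\in E'$. This convex set also contains $B/10$, so it contains $cL\,T_{W,L}B$ after decreasing $c$.

Average (4.4) with $y+S_y\subseteq K$. After another decrease of $c$, the set in (4.2) contains $\frac12(X+L\bar g+E')$. By Brunn–Minkowski, its volume is at least $\sqrt{|X||E'|}\ge e^{-2s}|K|$. The failure probabilities, including sampling errors, sum to less than $1/2$. ∎

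### 4.3. From total variation to Dirichlet energy.

For a convex body $A$ in a subspace $W$, define

$$\varphi_b(A)=\inf_g\int_W\sqrt{|\nabla g|^2+b^2g^2}.$$

Here $g$ ranges over probability densities on $W$ supported in $A$. For $g\in BV$, the integral is the mass of the vector measure $(\nabla g,bg)$. If $W=\{0\}$, we set $\varphi_b=b$.

We will compare the profile with pairs consisting of a shape in the thin directions and a function of small Dirichlet energy in the others. One half of the comparison is a convolution.

**Proposition 4.3.** *Let $A\subset W$ be a convex body, and let $0\ne v\in H^1(\mathbb R^n)$ satisfy $\|T_{W,L}\nabla v\|\le\frac b2\|v\|$. There is a probability density $f$ supported in $\operatorname{supp}v+A$, with $f\le\|\rho_v\|_\infty$ and $\mathrm{TV}[f]\le\varphi_b(A)+\varepsilon$.*

*Proof.* Take a smooth near-minimizer $g$ and set $f(x)=\int_Wg(y)\rho_v(x-y)\,dy$. Put derivatives along $W$ on $g$ and all other derivatives on $\rho_v$. Then

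$$\mathrm{TV}[f]\le\int_W\int\rho_v(x)\sqrt{|\nabla g(y)|^2+g(y)^2|\nabla_{W^\perp}\log\rho_v(x)|^2}\,dx\,dy.$$

Apply Jensen's inequality and $\int\rho_v|\nabla_{W^\perp}\log\rho_v|^2\le b^2$. ∎

For the converse we need a finite supply of shapes. The following lemma is proved in Appendix A. Each subspace is identified with a Euclidean space by a choice of orthonormal basis.

**Lemma 4.4.** *For each $k$, there are a finite family $\mathcal A_k$ of polytopes in $\mathbb R^k$ and a constant $\zeta_k>0$, depending only on $k$ and $\varepsilon$, with the following property. Let $\dim W=k$, and let $f\ge0$ be a nonzero compactly supported $BV$ function with*

$$\int\sqrt{|\nabla_Wf|^2+b^2f^2}\le\alpha\int f,\qquad\alpha\le2.$$

*Then there is $A\in\mathcal A_k$ such that $\varphi_b(A)\le\alpha+8\varepsilon^2$ and $\int_Sf\ge\zeta_k\int f$, where*

$$S=\{x\in\operatorname{supp}f:x+A\subseteq\operatorname{conv}\operatorname{supp}f\}.$$

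We may take $\zeta_k$ nonincreasing in $k$. A single application of Proposition 4.2 will not suffice: localizing to one shape needs room depending on $\dim W$, while more room increases $\dim W$. We therefore use several scales.

Let $J=\lceil\varepsilon^{-4}\rceil$ and $k_0=0$. With $c,C$ from Proposition 4.2, define, for $1\le j\le J$,

$$w_j=4\varepsilon^{-2}\zeta_{k_{j-1}}^{-1/2},\qquad L_j=\frac{5w_j}{c\varepsilon^2},\qquad k_j=k_{j-1}+\lceil CL_j^2\rceil.$$

Run Proposition 4.2 independently for each $L_j$. Let $W_j$ be the sum of the first $j$ outputs, with $W_0=\{0\}$. Put $V_j=W_j\cap W_{j-1}^\perp$ and $T_j=T_{W_j,L_j}$. Enlarging $W$ preserves (4.2). Under the hypotheses of that proposition, (4.2) therefore holds for every $T_j$ with probability at least $2^{-J}$.

A *candidate* is a triple $(j,A,b)$ such that:

- $A=A''+\varepsilon A'$, where $A''\subset W_{j-1}$ and $A'\subset V_j$ come from the families in Lemma 4.4;
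- $b\in\varepsilon\mathbb Z\cap[4\varepsilon,3]$;
- $\varphi_b(A)\le1+25\varepsilon$.

In the chosen coordinates, the candidates come from a finite table that depends only on $\varepsilon$.

**Proposition 4.5.** *Let $s$ and $n$ be sufficiently large in terms of $\varepsilon$. Let $\Sigma\subseteq K$ be a $1$-set with $|\Sigma|\ge e^{-s}|K|$, and suppose that (4.2) holds for every $T_j$. Then there are a candidate $(j,A,b)$ and a nonzero Lipschitz function $0\le\psi\le1$ such that*

$$\operatorname{supp}\psi+A\subseteq K,\qquad\|T_j\nabla\psi\|\le\tfrac b2\|\psi\|.$$

*We may additionally require either one of the following conditions:*

$$(+)\quad\|\psi\|^2\ge e^{-5\varepsilon s}|\Sigma|,\qquad\qquad(-)\quad|\operatorname{supp}\psi|\le|\Sigma|.$$

*Proof. Choosing a scale.* The spaces $V_j$ are orthogonal, so Minkowski's inequality gives

$$\sum_j\Big(\int|\nabla_{V_j}\mathbb 1_\Sigma|\Big)^2\le\operatorname{Per}(\Sigma)^2\le|\Sigma|^2.$$

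Fix $j$ with $\int|\nabla_{V_j}\mathbb 1_\Sigma|\le\varepsilon^2|\Sigma|$. Write $T=T_j$, $L=L_j$, $w=w_j$, $W'=W_{j-1}$, and $\zeta=\zeta_{k_{j-1}}$. Lemma 4.4 provides $A'\subset V_j$ with

$$\varphi_0(A')\le9\varepsilon^2,\qquad|K\ominus A'|\ge\zeta_{k_j}|\Sigma|\ge e^{-2s}|K|.$$

*Making room.* Set $\Sigma'=(1-2\varepsilon)\Sigma+\varepsilon X_1+\varepsilon X_2$. For $(+)$, take $X_1=K\ominus A'$ and $X_2=K\ominus cL\,TB$. For $(-)$, take one point from each of these sets. By Lemma 3.1, $\Sigma'$ is a $(1-2\varepsilon)^{-1}$-set. Moreover,

$$\operatorname{conv}\Sigma'+\varepsilon A'+\frac{5w}\varepsilon TB\subseteq K.\tag{4.5}$$

Brunn–Minkowski gives $|\Sigma'|\ge e^{-4\varepsilon s}|\Sigma|$ in the first case. In the second, $|\Sigma'|=(1-2\varepsilon)^n|\Sigma|$.

*Choosing a decay rate.* Define

$$d(x)=\min_{y\in\Sigma'}|T^{-1}(x-y)|,\qquad f=\exp\Big(-\frac{\varepsilon d^2}{2w}\Big).$$

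The superlevel sets of $f$ are the sets $\Sigma'+rTB$. By Lemma 3.1, $\mathrm{TV}[f]\le(1+3\varepsilon)\int f$. Also, $|T\nabla f|=(\varepsilon d/w)f$ almost everywhere.

Choose a piecewise linear partition of unity $(\chi_i)_{i\ge0}$ on $[0,\infty)$, with $\chi_i$ supported in $[iw,(i+2)w]$, $\chi_0=1$ on $[0,w]$, and $\sum_i|\chi_i'|\le2/w$. Put $f_i=\chi_i(d)f$. On its support, $\varepsilon if\le|T\nabla f|$. Where the cutoffs vary, $|\nabla f|\ge\varepsilon f|\nabla d|$. Hence

$$\sum_i\sqrt{|\nabla_{W'}f_i|^2+(\varepsilon i)^2f_i^2}\le\sqrt{|\nabla_{W'}f|^2+|T\nabla f|^2}+\frac2{\varepsilon w}|\nabla f|\le(1+3\varepsilon)|\nabla f|.$$

The last step uses $W'\subseteq W_j$, which bounds the expression under the second root by $(1+L^{-2})|\nabla f|^2$.

The integral of this sum is at most $(1+7\varepsilon)\int f$. Thus the indices satisfying

$$\int\sqrt{|\nabla_{W'}f_i|^2+(\varepsilon i)^2f_i^2}\le(1+9\varepsilon)\int f_i$$

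carry at least an $\varepsilon$ fraction of the mass. They all have $i\le2/\varepsilon$, so one of them has $\int f_i\ge(\varepsilon^2/3)\int f$.

Apply Lemma 4.4 to this $f_i$ and to $W'$, obtaining $A''$ and $S$. Set $A=A''+\varepsilon A'$ and $b=\varepsilon(i+4)$. Product densities give

$$\varphi_b(A)\le\varphi_{\varepsilon i}(A'')+4\varepsilon+\varphi_0(A')/\varepsilon\le1+25\varepsilon.$$

So $(j,A,b)$ is a candidate.

*Localizing.* Let $d_S(x)=\min_{y\in S}|T^{-1}(x-y)|$ and $\psi=\sqrt f\,(1-d_S/w)_+$. Then $\|\psi\|^2\ge(\zeta\varepsilon^2/3)\int f$, and $d\le(i+3)w$ on $\operatorname{supp}\psi$. By the choice of $w$,

$$\|T\nabla\psi\|\le\frac{\varepsilon(i+3)}2\|\psi\|+\frac1w\Big(\int f\Big)^{1/2}\le\frac b2\|\psi\|.$$

We also have $\operatorname{supp}\psi+A''\subseteq\operatorname{conv}\Sigma'+(i+3)wTB$. The required inclusion follows from (4.5).

Condition $(+)$ follows for large $s$ from $\int f\ge|\Sigma'|$. For $(-)$, Lemma 3.1 gives

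$$|\operatorname{supp}\psi|\le|\Sigma'+(5w/\varepsilon)B|\le e^{10w/\varepsilon}(1-2\varepsilon)^n|\Sigma|,$$

which is at most $|\Sigma|$ for large $n$. ∎

## 5. Discretization and Optimization.

It remains to detect the function $\psi$ of Proposition 4.5. We replace its support constraint by a convex potential.

### 5.1. Heat flow.

Let $U\ge0$ be convex and computable in polynomial time. Assume that it is $M$-Lipschitz, that $U(0)\le M$, and that $U(x)\ge|x|/M-M$, for a polynomially bounded $M$. Put

$$P_\tau=e^{\tau(\Delta-U)},\qquad\mathcal R(v)=\frac{\|\nabla v\|^2+\int Uv^2}{\|v\|^2}.$$

By the spectral theorem, $\mathcal R(P_\tau u)$ is nonincreasing in $\tau$. Hence

$$\mathcal R(P_\tau u)\le\frac1\tau\int_0^\tau\mathcal R(P_ru)\,dr=\frac1\tau\log\frac{\|u\|}{\|P_\tau u\|}.\tag{5.1}$$

**Lemma 5.1.** *Start from $u=1$ or $u=e^{-|x-x_0|^2/2a}$. Apply a bounded number of operations of the forms*

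$$u\mapsto P_\tau u,\qquad u\mapsto u^{1+\varepsilon},\qquad u\mapsto\min(1,e^qu),\quad q\ge0,$$

*including at least one of the first kind. Suppose that $|x_0|,a^{\pm1},\tau^{\pm1},q$ are polynomially bounded. For the resulting function $v$ and fixed $p\ge1$, both $\log\int v^p$ and the barycenter of $\rho_v$ can be estimated in polynomial time, with inverse-polynomial error and failure probability.*

The proof is in Appendix B. In what follows we condition on all such estimates being accurate.

Fix $\beta\in[\varepsilon,2]$. A *witness* is a nonzero, compactly supported Lipschitz function $\psi\ge0$ such that $U=0$ on its support and $\|\nabla\psi\|\le\beta\|\psi\|$. For a witness and $v=P_\tau u$, integration by parts gives

$$\frac d{d\tau}\int\psi^2\log v=-\|\nabla\psi\|^2+\int v^2|\nabla(\psi/v)|^2.\tag{5.2}$$

### 5.2. Witnesses of large mass.

**Proposition 5.2.** *Let $s\ge\varepsilon^{-2}$ be polynomially bounded. Put $\tau=\varepsilon s/((1+\varepsilon)\beta^2)$, and suppose that $\int e^{-\tau U}\le e^st$. There is a polynomial-time test such that:*

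- *if a witness satisfies $\psi\le1$ and $\|\psi\|^2\ge t$, the test accepts;*
- *if it accepts, some $0\le v\le1$ satisfies $\|v\|^2\ge e^{-3\varepsilon s}t$ and $\mathcal R(v)\le(1+C\varepsilon)\beta^2$.*

*Proof.* Define a pointwise nonincreasing sequence by

$$u_0=1,\qquad u_{j+1}=\min(1,e^{\varepsilon s}P_\tau u_j).$$

Let $m=\lceil\varepsilon^{-2}\rceil+1$. Estimate $\|u_m\|^2$ within ten percent, and accept if the estimate is at least $\varepsilon t/3$.

Suppose a witness exists. Since $P_\tau u_j\le1$, equation (5.2) gives

$$\int\psi^2\log u_{j+1}\ge\int\psi^2\log u_j+(\varepsilon s-\tau\beta^2)\|\psi\|^2-\varepsilon s\int_{\{u_{j+1}=1\}}\psi^2.$$

The left side is never positive, and the sets $\{u_j=1\}$ decrease. Summing over arbitrarily many steps shows that each of these sets carries at least an $\varepsilon/(1+\varepsilon)$ fraction of $\int\psi^2$. Thus $\|u_m\|^2\ge\varepsilon t/2$, and the test accepts.

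Conversely, acceptance implies $\|u_m\|^2\ge\varepsilon t/4$. Jensen's inequality in the Feynman–Kac formula gives $\int P_\tau1\le\int e^{-\tau U}$. Hence $\|u_1\|^2\le e^{(1+2\varepsilon)s}t$, and $\|u_m\|\ge e^{-s}\|u_1\|$.

Some $1\le j<m$ therefore has $\|u_{j+1}\|\ge e^{-\varepsilon^2s}\|u_j\|$. Take $v=P_\tau u_j\ge e^{-\varepsilon s}u_{j+1}$. It has the required mass, and (5.1) gives $\mathcal R(v)\le(1+\varepsilon)^2\beta^2$. ∎

### 5.3. Witnesses of small support.

For this problem we must also find where the witness lies. That can take polynomially many steps, too many to compose in Lemma 5.1. We therefore restart periodically from a Gaussian, keeping only the current barycenter.

**Proposition 5.3.** *Let $n$ be sufficiently large in terms of $\varepsilon$. There is a polynomial-time test such that:*

- *if a witness satisfies $|\operatorname{supp}\psi|\le t$, the test accepts;*
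- *if it accepts, some nonzero $v$ is supported in a convex set of volume at most $e^{5\varepsilon n}t$ and satisfies $\mathcal R(v)\le(1+C\varepsilon)\beta^2$.*

*Proof.* Multiply a witness by translates of the first Dirichlet eigenfunction of a cube of side $l$. Averaging over the translates shows that one product has Rayleigh quotient at most $\beta^2+n\pi^2/l^2$. After increasing $\beta^2$ by a factor $1+\varepsilon$, and decreasing $t$ if necessary, we may thus assume

$$t\le(20a_0/\varepsilon)^{n/2},\qquad a_0:=n/\beta^2.\tag{5.3}$$

Put $\tau=\varepsilon^3a_0$. Let $H_*(\rho)=-\varepsilon^{-1}\log\int\rho^{1+\varepsilon}$ be the Rényi entropy, so that $H_*\le H$. Starting from $x_0=0$, repeat the following *epoch*, where $m$ depends only on $\varepsilon$.

> 1. Set $u=e^{-|x-x_0|^2/2a_0}$.
> 2. Repeat $m$ times. Set $v=P_\tau u$. Estimate $H_*(\rho_v)$ within $\varepsilon n/2$, and estimate $\bar{\mathcal R}=\tau^{-1}\log(\|u\|/\|v\|)$ within $\varepsilon\beta^2$.
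>    - (a) If the first estimate exceeds $\log t+\varepsilon n$, set $u=v^{1+\varepsilon}$.
>    - (b) Otherwise, if the second exceeds $(1+2\varepsilon)\beta^2$, set $u=v$.
>    - (c) Otherwise, accept.
> 3. Set $v=P_\tau u$, and replace $x_0$ by an estimate of the barycenter $\bar x$ of $\rho_v$.

Reject if $|x_0|$ or the number of epochs exceeds a sufficiently large polynomial.

*Consequences of acceptance.* At acceptance, $H_*(\rho_v)\le\log t+2\varepsilon n$ and $\mathcal R(v)\le(1+3\varepsilon)\beta^2$. For a log-concave density $\rho$, the function $p\mapsto p^n\int\rho^p$ is log-concave [17]. Comparing $p=1-\varepsilon$, $1$, and $1+\varepsilon$ gives

$$\log\int\rho_v^{1-\varepsilon}\le\varepsilon H_*(\rho_v)+2\varepsilon^2n.$$

For $\alpha=\exp(-H_*(\rho_v)-3\varepsilon n)$, it follows that

$$\int\min(\rho_v,\alpha)\le\alpha^\varepsilon\int\rho_v^{1-\varepsilon}\le e^{-\varepsilon^2n}.$$

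The function $(\sqrt{\rho_v}-\sqrt\alpha)_+$ has norm at least $1-e^{-\varepsilon^2n/2}$ and no more energy than $\sqrt{\rho_v}$. Its support is convex, with volume at most $1/\alpha\le e^{5\varepsilon n}t$. This proves the second assertion.

*Progress within an epoch.* Suppose a witness exists, and put $\rho=\rho_\psi$. By (2.3),

$$\frac n2\log\frac{\pi ea_0}2\le H(\rho)\le\log t.\tag{5.4}$$

We track a width $a$ for the current function, starting at $a_0$. By §2.2 and the Trotter product formula, heat flow for time $\tau$ increases it by $2\tau$. The power in (a) divides it by $1+\varepsilon$. Just before that power, (2.3) and (5.4) force $a\ge a_0/2$. Thus $a\ge a_0/4$ throughout.

Consider the potential

$$\Psi=a\,D(\rho\,\|\,\rho_u).$$

During heat flow, (5.2) and (2.2) give $D'\le2\beta^2-2\mathcal R-2D/a$. Since $a'=2$, we obtain $\Psi'\le2a(\beta^2-\mathcal R)$. A heat step starting at width $a$ therefore changes $\Psi$ by at most

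$$2\tau\big((a+2\tau)\beta^2-a\bar{\mathcal R}\big).\tag{5.5}$$

Direct substitution shows that a power step starting at width $\tilde a$ changes $\Psi$ by exactly

$$\frac{\varepsilon\tilde a}{1+\varepsilon}\big(H(\rho)-H_*(\rho_v)\big).$$

In case (a), the last factor is at most $-\varepsilon n/2$. In case (b), $\bar{\mathcal R}\ge(1+\varepsilon)\beta^2$. Since $\tau\beta^2=\varepsilon^3n$ and $2\tau\le8\varepsilon^3a$, either kind of round lowers $\Psi$ by at least $\varepsilon^4na$.

Let $a_j$, for $0\le j<m$, be the widths at the starts of the rounds. Let $a_*$ be the width of the function $v$ in step 3. By (5.4), the initial potential is at most $\int\rho|x-x_0|^2$. Applying (5.5) also to step 3, we obtain

$$a_*D(\rho\|\rho_v)\le\int\rho|x-x_0|^2-\varepsilon^4n\sum_ja_j+a_*\big(n-\tau\mathcal R(v)\big).\tag{5.6}$$

*The cost of restarting.* Write $\rho_v=e^{-V}$. Strong convexity gives

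$$V(x)\ge V(y)+\nabla V(y)\cdot(x-y)+|x-y|^2/a_*.$$

Average over $y$ with law $\rho_v$, using $\mathbb E\nabla V=0$ and $\mathbb E[y\cdot\nabla V]=n$. The result is $V(x)\ge H(\rho_v)-n+|x-\bar x|^2/a_*$. Therefore

$$\int\rho|x-\bar x|^2\le a_*D(\rho\|\rho_v)+a_*\big(n+H(\rho)-H(\rho_v)\big).\tag{5.7}$$

By (2.3), (5.3), and (5.4),

$$H(\rho)-H(\rho_v)\le\frac n2\log\frac{C\tau\mathcal R(v)}{\varepsilon^4n}\le\tau\mathcal R(v)+Cn\log(1/\varepsilon).$$

Let $x_\psi$ be the barycenter of $\rho$. Combining this bound with (5.6) and (5.7) gives

$$|\bar x-x_\psi|^2\le|x_0-x_\psi|^2-n\Big(\varepsilon^4\sum_ja_j-Ca_*\log(1/\varepsilon)\Big).$$

We have $\sum_ja_j\ge c\sqrt m\,a_*$. If $a_*\le4\sqrt m\,a_0$, this follows from $a_j\ge a_0/4$. Otherwise the last $\lfloor\sqrt m\rfloor$ widths are at least $a_*/2$, because each step adds at most $a_0$.

For a sufficiently large $m=m(\varepsilon)$, each epoch that does not accept thus lowers $|x_0-x_\psi|^2$ by at least $na_0$, even allowing for an inverse-polynomial error in $\bar x$. Since $U=0$ on the support of $\psi$, we have $|x_\psi|\le M^2$. The test must accept within polynomially many epochs. ∎

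### 5.4. The algorithm.

The following normalization is proved in Appendix C. Put $\kappa=2n^{3/2}$.

**Lemma 5.4.** *In polynomial time, we may translate and rescale $K$ and then replace it by a linear image such that $B\subseteq K\subseteq RB$, with $R$ polynomial in $n$, and such that $K$ lies in a slab of half-width $\kappa$. The last replacement changes $\lambda_-(t)$ and $\ell(s)$ by factors of at most $1+\varepsilon$, for all $t$ and $s$.*

*Proof of Theorem 1.1.* It suffices to reach accuracy $1+C\varepsilon$. By Proposition 3.2, we only need to approximate the two branches. We estimate $|K|$ to find $s=\log(|K|/t)$; Proposition 3.3 controls the resulting error. We then apply Lemma 5.4.

For $t\le|B|$, a ball attains $\lambda_-(t)$. In this range $\lambda_+(t)=h(K)$, since a Cheeger set has volume at least $|B|$. So we may assume $t\ge|B|$. Then $s\le n\log R$, and both branches lie in $[1/\kappa,n]$.

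We choose a large constant $s_0$ in terms of $\varepsilon$, and then a larger constant $n_0$.

*Bounded dimension.* If $n$ is bounded, so is $R$. Querying a fine grid gives a polytope $K'$, from a finite list, with $(1-\eta)K\subseteq K'\subseteq K$. By scaling and Proposition 3.3, any fixed accuracy is achieved by a finite table of the branches of these polytopes at finitely many volumes. We may now assume $n\ge n_0$.

*The branch $\lambda_+$ for $s\le s_0$.* Put $\theta=e^{-s}$ and $p=\operatorname{Per}(K)/|K|$. By Proposition 3.3 we may assume $\theta\le1-\delta$ for a small $\delta=\delta(\varepsilon)$. The same proposition shows that

$$\frac{I_K^{\rm TV}(t)}{|K|}=\max_\lambda\big(\lambda\theta-\mathcal L_K(\lambda)\big)\ge\frac{ce^{-s_0}}{1+s_0}\,p.$$

By convexity, a maximizing $\lambda$ lies in $[1/\kappa,p/\delta]$.

For any fixed $\eta>0$, Proposition 4.1 gives an estimate $\widehat{\mathcal L}(\lambda)$ of $\mathcal L_K(\lambda)$ within $\eta\lambda$. To compute it, sample sections of a fixed dimension and apply the bounded-dimensional algorithm at finitely many volume fractions. Except with arbitrarily small probability, a section contains an inverse-polynomial ball about its origin and lies in a polynomial one.

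Maximize $\lambda\theta-\widehat{\mathcal L}(\lambda)-\eta\lambda$ over a geometric grid of ratio $1+\eta$ in $[1/\kappa,n/\delta]$. Every value is a lower bound, and the best has error $O(\eta p/\delta)$. A sufficiently small $\eta$ gives the required accuracy.

*The remaining cases.* We build a test that accepts a trial value $\lambda$ if $\lambda_\pm(t)\le(1-\varepsilon)\lambda$, and accepts only if $\lambda_\pm(t)\le(1+C\varepsilon)\lambda$. The algorithm returns the smallest accepted value in a geometric grid in $[1/(2\kappa),2n]$. Rescale so that $\lambda=1$.

Construct the subspaces of §4.3. For $\lambda_+$, use the parameter $2s$. For $\lambda_-$, use $n\log R'$, where $R'\ge e$ is a polynomial outer radius of the rescaled body. For each candidate $(j,A,b)$, put

$$\beta=b/2,\qquad\omega(x)=\max_{y\in A}\|T_jx+y\|_K,\qquad U=M_0(\omega-1)_+,$$

with $M_0$ a sufficiently large polynomial. The maximum is over the vertices of $A$, so the oracle evaluates it by bisection. The change of variables $x\mapsto T_j^{-1}x$ multiplies volumes by $\vartheta=1/\det T_j$.

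- For $\lambda_+$, run Proposition 5.2 with parameter $2s$ and threshold $\vartheta e^{-11\varepsilon s}t$. Its hypothesis holds because $\int e^{-\tau U}\le2\vartheta|K|$ once $\tau M_0\ge2n$.
- For $\lambda_-$, run Proposition 5.3 with threshold $\vartheta t$.

Repeat with fresh subspaces $O(2^J\log n)$ times, and accept if any run accepts.

Suppose $\lambda_+(t)\le1-\varepsilon$. Then $\max_E(|E|-\operatorname{Per}E)\ge\varepsilon t$, so a maximizer is a $1$-set of volume at least $\varepsilon t\ge e^{-2s}|K|$. If instead $\lambda_-(t)\le1-\varepsilon$, maximize the same functional inside a minimizer for $\lambda_-(t)$. This gives a $1$-set of volume at most $t$, and at least $|B|$ by the isoperimetric inequality. In either case, with high probability Propositions 4.2 and 4.5 supply a candidate for which $\psi\circ T_j$ is a witness meeting the threshold. The test accepts.

Conversely, suppose a run accepts, and let $v$ be the function that it guarantees. Multiply $v$ by a cutoff equal to $1$ on $\{\omega\le1+1/n\}$ and to $0$ on $\{\omega\ge1+2/n\}$. The cutoff has polynomially bounded gradient, while

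$$\int_{\{\omega\ge1+1/n\}}v^2\le\frac n{M_0}\mathcal R(v)\|v\|^2.$$

For large $M_0$, we retain at least half of the mass and the bound $\mathcal R(v)\le(1+C\varepsilon)\beta^2$. Return to the original coordinates and apply Proposition 4.3, noting that $\varphi_b$ is $1$-Lipschitz in $b$. After contracting by the factor $(1+2/n)^{-1}$, we have a probability density $f$ on $K$ with $\mathrm{TV}[f]\le1+C\varepsilon$.

In the case of $\lambda_+$, it satisfies $f\le e^{18\varepsilon s}/t$. Thus $\ell((1+18\varepsilon)s)\le1+C\varepsilon$, and Proposition 3.3 gives $\lambda_+(t)\le1+C\varepsilon$.

In the case of $\lambda_-$, the density $\rho_v$ in the original coordinates is supported in a convex set $Q$ with $|Q|\le e^{5\varepsilon n}t$. It has total variation at most $4L_j$, so $Q$ has a chord of length at least $1/(2L_j)$ in every direction. Every hyperplane projection of $Q$ therefore has volume at most $2nL_j|Q|$. The same holds for any convex set containing $Q$.

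Enclose $A$ in a cube in $W_j$ and add the edges of that cube one at a time. For $n\ge n_0$, this gives

$$|Q+A|\le(1+2nL_j\operatorname{diam}A)^{k_j}|Q|\le e^{6\varepsilon n}t.$$

Hence $\lambda_-(e^{6\varepsilon n}t)\le1+C\varepsilon$, and Proposition 3.3 gives $\lambda_-(t)\le1+C\varepsilon$.

There are polynomially many calls to polynomial-time procedures. Their total failure probability can be made less than $1/4$. ∎

## 6. Discussion and Conclusion.

For convex bodies and fixed accuracy, both the isoperimetric profile and its relaxation can be approximated in time polynomial in the dimension. The algorithm is not practical: the recursion in §4.3 produces tower-type constants, and nested integration makes the exponent depend on $\varepsilon$. Three questions remain.

- Can the running time also be polynomial in $1/\varepsilon$? We do not know this even for the Cheeger constant.
- Theorem 1.1 returns values. Can one also construct an efficient membership oracle for a nearly optimal set of the prescribed volume?
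- Which nonconvex shapes admit a similar scheme? Convexity enters here both through sampling and through the Minkowski averages that create room.

## Appendix A. A finite family of shapes.

*Proof of Lemma 4.4.* The case $k=0$ is trivial. Put $\delta=\varepsilon^2$. Restrict $f$ to the translates of $W$, and cut these restrictions along a grid of cubes of side $2k/\delta$. For a suitable shift of the grid, the cuts add at most $\delta\int f$ to the total energy.

Call a piece $g$ good if $\int\sqrt{|\nabla g|^2+b^2g^2}\le(\alpha+2\delta)\int g$. Good pieces carry at least a $\delta/3$ fraction of the mass.

Let $Q$ be the convex hull of the support of a nonzero good piece. Its diameter is bounded, and $h(Q)\le\varphi_b(Q)\le\alpha+2\delta\le3$. The isoperimetric inequality bounds its $k$-dimensional volume from below. So $Q$ contains a ball whose radius depends only on $k$ and $\delta$.

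Fix a sufficiently fine lattice in $W$. For $x\in Q$, let $A$ be the convex hull of the lattice points in $Q-x$. Then $x+A\subseteq Q$, and $A$ contains a translate of $(1-\delta)Q$. Hence

$$\varphi_b(A)\le\frac{\alpha+2\delta}{1-\delta}\le\alpha+8\delta.$$

These polytopes belong to a finite family $\mathcal A_k$. The corresponding sets $S$ cover the good pieces, so $\zeta_k=\delta/(3\,\#\mathcal A_k)$ works. ∎

## Appendix B. Evaluating the heat flow.

Applegate and Kannan [4] show that if $V$ is convex and $M$-Lipschitz on $[-M,M]^d$, then $e^{-V}$ can be integrated with relative error $\delta$, and sampled with total variation error $\delta$, in time polynomial in $d,M,1/\delta$. Values of $V$ enter only through Metropolis acceptance probabilities and averages of bounded ratios. An additive inverse-polynomial error in those values is therefore harmless, since the exact and perturbed runs can be coupled with high probability.

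*Proof of Lemma 5.1.* Call $u=e^{-V}$ *tractable* if $V$ is convex, $0\le V(x)\le M(1+|x|^2)$ for a polynomially bounded $M$, and $V(x)$ can be estimated with error and failure probability $\delta$ in time polynomial in $n,M,|x|,1/\delta$. The initial functions are tractable, and the two pointwise operations preserve this property.

For the heat step, let $X$ be Brownian motion with generator $\Delta$, started at $x$. Then

$$P_\tau u(x)=\mathbb E\,F,\qquad F=u(X_\tau)\exp\Big(-\int_0^\tau U(X_r)\,dr\Big).$$

Replace the time integral by a Riemann sum with $N$ terms, and call the result $F_N$. Both variables lie in $[0,1]$. Jensen's inequality bounds $-\log\mathbb EF$ and $-\log\mathbb EF_N$ by a polynomial times $1+|x|^2$.

We have $|\log F-\log F_N|\le\xi$, where $\xi=M\int_0^\tau|X_r-X_{r'}|\,dr$ and $r'$ is the grid time preceding $r$. For $p>1$, Hölder's inequality gives

$$\mathbb EF\le(\mathbb EF_N)^{1-1/p}(\mathbb Ee^{p\xi})^{1/p},$$

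and the same holds with $F$ and $F_N$ exchanged. Choosing first $p$ and then $N$ polynomially large makes the logarithms of the two expectations differ by at most $\delta$.

Now $\mathbb EF_N$ is an integral over $\mathbb R^{nN}$, and its integrand is jointly log-concave in $x$ and the path. Prékopa's theorem and passage to the limit show that $P_\tau u$ is log-concave. Gaussian tails allow us to restrict the integral to a cube of polynomial size. On that cube, convexity and the quadratic growth bound give a polynomial Lipschitz constant. Thus [4] applies, and $P_\tau u$ is tractable.

The linear growth of $U$ gives $P_\tau1(x)\le\exp(M'-|x|/M')$ for a polynomial $M'$. Later operations preserve a bound of this form. The integrals and barycenter in the lemma can therefore also be computed on a polynomial cube. A bounded number of nested polynomial-time procedures takes polynomial time. ∎

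## Appendix C. Removing long directions.

*Proof of Lemma 5.4.* By [18, Theorem 4.6.1], after a translation we can compute a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq K\subseteq\kappa\mathcal E$. Scale its shortest semiaxis to $1$.

Let $\delta$ be small in terms of $\varepsilon$, and put $R_0=2n^2\kappa/\delta^2$. Let $Y$ be the span of the semiaxes longer than $R_0$. Let $\Lambda$ be the linear map that shortens them to $R_0$ and fixes $Y^\perp$, and put $K'=\Lambda K$. Then $B\subseteq K'\subseteq\kappa R_0B$.

Both bodies contain $R_0(B\cap Y)$ and lie in a slab of half-width $\kappa$. In particular, every probability density on either body has total variation at least $1/\kappa$.

*The increasing branch.* Push a density forward by $\Lambda$ or $\Lambda^{-1}$. This preserves its variation along $Y^\perp$, and the product of its supremum with the volume of the body. Contract it by $1-\delta/n$, and convolve along $Y$ with the uniform density on a ball of radius $\delta R_0/n$.

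The result is supported in the target body. Its variation along $Y$ is at most $n^2/(\delta R_0)\le\delta/\kappa$. The two preserved quantities grow by factors $1+O(\delta)$. Proposition 3.3 now gives the claim for $\ell$.

*The decreasing branch.* Cut a competitor along a suitably shifted grid of side $l=2n\kappa/\delta$. Some piece $E$ has a perimeter-to-volume ratio larger by at most $\delta/\kappa$, and diameter at most $l\sqrt n\le\delta R_0$. Fix $y\in E$.

If $E\subseteq K$, every $x\in E$ satisfies

$$x+\Lambda y-y=\Lambda x+(\mathrm{Id}-\Lambda)(x-y)\in(1+\delta)K'.$$

If $E\subseteq K'$, every $x\in E$ satisfies

$$x+\Lambda^{-1}y-y=\Lambda^{-1}\big(x+(\Lambda-\mathrm{Id})(x-y)\big)\in(1+\delta)K.$$

In both cases a translate of $E/(1+\delta)$ lies in the other body. Its volume is smaller, and its ratio exceeds that of the original competitor by a factor $1+O(\delta)$ at most. ∎
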